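# Decentralized Markov SGD Needs Slow Mixing: Optimal Generalization on Non-smooth Losses in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of Markov chain sampling treat slow mixing as a cost. We show that decentralized SGD on non-smooth convex losses requires it. With $m$ workers holding $n$ samples each, existing guarantees need at least $(mn)^2$ iterations to reach the optimal excess risk $O(1/\sqrt{mn})$. We prove that this many are necessary under i.i.d. sampling, and under every chain with relaxation time $o(m/\log(mn))$, for all stepsizes and averaging weights. With a suitable slowly mixing chain, the same algorithm needs only $O(mn)$ iterations plus an additive network term. No data-independent sampling scheme improves on $mn$. On well-connected networks with $\tau\le m\le n$, the best risk attainable with relaxation time $\tau$ in at most $(n\tau)^2$ iterations is $\widetilde\Theta(1/\sqrt{n\tau})$, which improves as mixing slows. For decentralized SGDA we obtain the optimal strong primal–dual risk without smoothness or strong concavity. The upper bounds replace stability by a bound on the conditional variance of the iterates.

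## 1 Introduction

Stochastic gradient methods often read their data along a Markov chain. The classical convergence rate for convex Lipschitz losses then degrades from $1/\sqrt T$ to $\sqrt{\tau/T}$, where $\tau$ is the mixing time [Duchi et al., 2012]. Independent sampling is therefore the usual benchmark.

Decentralized training raises a second issue. A single worker with $n$ samples reaches excess risk $1/\sqrt n$, and $m$ workers cooperate in order to reach $1/\sqrt{mn}$. For non-smooth losses, this accuracy takes $\Omega(mn)$ subgradient iterations even without noise. Each worker must then use each sample about $m$ times, and reusing samples can cause severe overfitting [Amir et al., 2021; Vansover-Hager et al., 2025].

Wang et al. [2026] studied the two issues together, for decentralized Markov SGD (DMc-SGD) and its descent–ascent version (DMc-SGDA). They showed that the stability bounds known for i.i.d. sampling hold for every chain, and they asked for sharp generalization guarantees. Their non-smooth bounds contain the term $\eta\sqrt T$, where $\eta$ is the stepsize, and this leads to at least $(mn)^2$ iterations. Since the stability bounds are the same for all chains, they leave the following question open.

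> *How many iterations does DMc-SGD need to reach the optimal risk on non-smooth losses, and how does the answer depend on the chain?*

The answer is quadratic in $mn$ for rapidly mixing chains and linear for suitable slowly mixing ones. On well-connected networks with $m\le n$, the change occurs when the relaxation time reaches the number of workers, up to logarithms.

### 1.1 Differences and Technical Challenges

The two standard arguments both fail in the linear regime. At $T\asymp mn$ and $\eta\asymp T^{-1/2}$, the stability bound $\eta\sqrt T$ is a constant. The mixing argument replaces $x_t$ by $x_{t-\ell}$ at a cost of $\eta\ell$, with no gain from having $m$ workers.

We replace $x_t$ by its conditional mean given the history at time $t-\ell$. By convexity, the cost is a correlation between each worker's iterate and its own current sample. The workers' samples are independent and gossip keeps their iterates close, so this correlation is small on average. On a well-connected network the cost falls to $\eta(1+\ell/m)$. The iterates may still lie far from their conditional means. These deviations are martingale differences, and either averaging or a decaying stepsize removes them.

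### 1.2 Contributions

- **Excess risk for general chains.** Theorem 1 bounds the excess risk until half of the data has been used. In its leading term the mixing time is divided by $m$.
- **Necessity of slow mixing.** Theorem 2 gives a lower bound in terms of the time needed to use all the data. Corollary 1 matches the two bounds up to logarithms on well-connected networks.
- **Optimal iteration complexity.** Theorem 3 gives a chain for which the last iterates have risk $O(1/\sqrt{mn})$ after $O(mn)$ iterations, plus an additive network term.
- **Strong primal–dual risk.** Theorems 4 and 5 treat non-smooth DMc-SGDA, on a finite sample and on Markovian data streams.

| Reference | Sampling | Iterations for risk $O(1/\sqrt{mn})$ |
|---|---|---|
| Wang et al. [2026], see Appendix E | symmetric chain | $O((mn)^2/\gamma)$ |
| Corollary 1(c) | relaxation time $o(m/\log(mn))$ | $\Omega((mn)^2)$ |
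| Corollary 1(a), $m\le n$ | lazy symmetric chain | $O((1+\kappa)mn)$, risk up to $\log n$ |
| Theorem 3 | block chain | $O(mn+\kappa m\log(mn))$ |
| Theorem 2 | any data-independent scheme | $\Omega(mn)$ |

*Table 1: Convex Lipschitz losses. Here $\gamma$ is the spectral gap of the network, and $\kappa\le1/\gamma$ is defined in Section 3.1.*

## 2 Related Work

**Generalization Analysis of D-SGD.** Generalization bounds for decentralized SGD appear in [Richards and Rebeschini, 2020; Sun et al., 2021; Zeng and Lei, 2025], and for decentralized SGDA in [Zhu et al., 2023]. For smooth convex losses, all data-independent schedules have worst-case generalization gaps of the same order in the centralized setting [Nikolakakis et al., 2023]. Vogels et al. [2023] and Takezawa et al. [2026] describe convergence on smooth losses through the whole spectrum of the gossip matrix. Our parameter $\kappa$ is a quantity of that kind.

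**Markov Chain Gradient Descent.** Conditioning on the past one mixing time earlier is the method of Duchi et al. [2012]. Sun et al. [2023] prove convergence in the decentralized case, and Wang et al. [2022] prove stability in the centralized case. These guarantees do not improve as mixing slows.

**Non-smooth Losses and Data Reuse.** Bassily et al. [2020] showed that the stability term $\eta\sqrt T$ is tight. Amir et al. [2021] and Vansover-Hager et al. [2025] proved corresponding risk lower bounds for gradient descent and multi-pass SGD. Our overfitting instance adapts their mechanism, which builds on [Shalev-Shwartz et al., 2010], to networks and arbitrary stepsizes.

Koren et al. [2022] proved that $n$ steps of with-replacement SGD are optimal. We use their decomposition into seen and unseen samples. Agarwal et al. [2020] analyze repeated minibatches for smooth losses. Minibatch-prox [Wang et al., 2017] and phased ERM [Feldman et al., 2020] handle non-smooth losses by solving regularized subproblems on fresh batches, whereas we keep the plain update. Our conditional-mean argument is related to the stabilizing effect of bagging [Soloff et al., 2024].

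## 3 Preliminaries

Worker $i\in[m]$ holds samples $Z_{1(i)},\dots,Z_{n(i)}$. All $mn$ samples are drawn independently from $\mathcal D$. For a loss $f(w,v;z)$ on $\mathcal X=\mathcal W\times\mathcal V$, the population risk is $R(w,v)=\mathbb E_{Z\sim\mathcal D}f(w,v;Z)$.

**Definition 1 (Strong Primal–Dual Risk).** For $x=(w,v)\in\mathcal X$, let
$$\Delta(x)=\max_{v'\in\mathcal V}R(w,v')-\min_{w'\in\mathcal W}R(w',v).$$

Minimization is the case with no variable $v$. Then $\Delta(w)=R(w)-R(w^*)$ is the excess risk, where $w^*$ minimizes $R$ on $\mathcal W$. In the minimax case, $\mathbb E\Delta$ dominates the weak primal–dual risk studied by Wang et al. [2026], in which the expectations are taken inside the maximum and the minimum.

### 3.1 Decentralized SGD with Markov Sampling

Let $g=(\partial_wf,-\partial_vf)$ be a fixed measurable choice of subgradients. All workers start from the same point $x_1\in\mathcal X$. At step $t$, worker $i$ draws an index $j_t(i)$, reads the corresponding local sample $Z_t^i$, and updates
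$$x_{t+1}^i=\operatorname{Proj}_{\mathcal X}\Big(\sum_{l=1}^mP_{il}x_t^l-\eta_t\,g(x_t^i;Z_t^i)\Big).\tag{1}$$
This is Algorithm 1 of Wang et al. [2026]. The indices are always independent of the data. The averaged output is $\bar x^T=\frac1{mT}\sum_{t=1}^T\sum_ix_t^i$.

**Gossip Matrix.** The matrix $P$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m\ge0$. Negative eigenvalues can be removed by using $(I+P)/2$, which needs no new links. Put
$$\gamma=1-\lambda_2,\qquad\kappa=\frac1m\sum_{j=2}^m\frac1{1-\lambda_j}\le\frac1\gamma.$$
With lazy random walk weights, $\kappa=O(1)$ for complete graphs, expanders and three-dimensional tori. It is $\Theta(\log m)$ for two-dimensional tori and $\Theta(m)$ for rings.

**Markov Chain Sampling.** Each worker's indices follow a Markov chain with doubly stochastic transition matrix $H$. We use two examples.

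- The *lazy chain* is $H_\tau=(1-\frac1\tau)I+\frac1{\tau n}\mathbf 1\mathbf 1^\top$, with $\tau\ge1$. It is symmetric, and $\tau=1$ gives i.i.d. sampling.
- The *block chain* with parameters $(K,b,\tau)$ arranges $Kb\le n$ indices into a cycle of $K$ blocks of size $b$. It starts in the first block. Between steps, it advances to the next block with probability $1/\tau$. At each step it draws an index uniformly from the current block. The workers share the coins that decide when to advance, for example through a common seed, and draw their indices independently.

**Mixing Behavior.** A chain is *$(\ell,\delta)$-mixing* if, from every state, its law after $\ell$ transitions is within $\delta$ of the stationary law in total variation. The relaxation time of $H$ is
$$t_{\rm rel}(H)=\big(1-\|H-\tfrac1n\mathbf 1\mathbf 1^\top\|_2\big)^{-1}.$$
In particular, $t_{\rm rel}(H_\tau)=\tau$ for $n\ge2$.

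## 4 Main Results

All results are stated under the following assumption. The constants $c$ and $C$, and those hidden by $O(\cdot)$, are absolute.

**Assumption 1.** The set $\mathcal X$ is convex and compact, with diameter at most $D$. The loss is finite, convex in $w$, concave in $v$ and integrable in $z$. At points of $\mathcal X$, its partial subgradients have norm at most $L$.

### 4.1 Generalization Analysis for DMc-SGD

The first result applies while a constant fraction of the data is still unused.

**Theorem 1 (Excess Risk for General Chains).** *Let the workers run independent $(\ell,\delta)$-mixing chains with uniform stationary law on $[n]$. Suppose each worker uses more than $n/2$ distinct indices in $T$ steps with probability at most $\rho$. Set $\Theta=1+\kappa+\ell/m$ and $\eta_t=D/(L\sqrt{T\Theta})$. Then*
$$\mathbb E\Delta(\bar w^T)\le CLD\Big(\sqrt{\frac{1+\kappa+\ell/m}{T}}+\frac1{\sqrt{mn}}+\frac\ell T+\delta+\rho\Big).$$

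The second result limits what further iterations can achieve once all the data has been used. An *instance* consists of a domain, a starting point, a loss, a choice of subgradients and a distribution.

**Theorem 2 (Lower Bounds).** *Fix $P$ and any index process independent of the data, with arbitrary dependence between workers. Fix positive stepsizes $\eta_1,\dots,\eta_T$, and let $\hat w$ be any fixed convex combination of the iterates $w_t^i$, $t\le T+1$.*

*(a) Some instance has $\mathbb E\Delta(\hat w)\ge cLD\big(T^{-1/2}+(mn)^{-1/2}\big)$.*

*(b) Suppose that, with probability at least $1/2$, all workers use all their samples within the first $T_{\rm cov}$ steps. Then some instance has*
$$\mathbb E\Delta(\hat w)\ge cLD\min\big\{(T_{\rm cov}+m)^{-1/2},\;T^{-1/4}\big\}.$$

A rapidly mixing chain uses all its samples quickly. Combining the two theorems therefore gives the dependence on the relaxation time.

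**Corollary 1 (Risk and Relaxation Time).** *Let $n\ge8$ and $\tau\ge1$.*

*(a) With independent lazy chains $H_\tau$, $T=\lceil n\tau/8\rceil$ and a suitable constant stepsize,*
$$\mathbb E\Delta(\bar w^T)\le CLD\Big(\sqrt{\frac{1+\kappa}{n\tau}}+\sqrt{\frac{\log n}{mn}}+\frac{\log n}n\Big).$$

*(b) For every $H$ on $[n]$ with $t_{\rm rel}(H)\le\tau$, and all stepsizes and outputs as in Theorem 2, some instance has*
$$\mathbb E\Delta(\hat w)\ge cLD\min\big\{(n\tau\log(2mn)+m)^{-1/2},\;T^{-1/4}\big\}.$$

*(c) For every $C_0$ there is $c_0>0$ with the following property. If $n\ge1/c_0$ and $t_{\rm rel}(H)\le c_0m/\log(2mn)$, then worst-case excess risk $C_0LD/\sqrt{mn}$ requires $T\ge c_0(mn)^2$.*

**Remark 1.** Let $\kappa=O(1)$ and $\tau\le m\le n$. Among chains with relaxation time at most $\tau$ and runs of at most $(n\tau)^2$ iterations, the best worst-case risk is
$$\widetilde\Theta\big(LD/\sqrt{n\tau}\big).$$
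The network thus learns as if it held the data of $\tau$ workers. Under i.i.d. sampling, even $n^2$ iterations improve on a single worker by at most a logarithmic factor. At $\tau=m$, a run of $O(mn)$ iterations is statistically optimal up to $\log n$.

The block chain removes both this logarithm and the condition $m\le n$. It also makes the effect of the network additive.

**Theorem 3 (Optimal Risk in Linear Time).** *Let $J=\lceil\frac12\log_2(mn)\rceil$ and $K=32(J+1)$, and assume $n\ge K$. Use the block chain with $b=\lfloor n/K\rfloor$ and $\tau=\lceil2m(b+\kappa)\rceil$. There is a deterministic nonincreasing stepsize sequence of length*
$$T=O\big(mn+\kappa m\log(mn)\big)$$
*for which the last iterates satisfy*
$$\frac1m\sum_{i=1}^m\mathbb E\Delta(w_{T+1}^i)\le\frac{CLD}{\sqrt{mn}}.$$

**Remark 2.** By Theorem 2(a), the risk is optimal. The iteration count is optimal among all data-independent sampling schemes whenever $n\ge\kappa\log(mn)$. On a ring, $(mn)^2/\gamma\asymp m^4n^2$ is replaced by $mn+m^2\log(mn)$.

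### 4.2 Generalization Analysis for DMc-SGDA

The same method controls the strong primal–dual risk, although the maximizer in its definition depends on the data.

**Theorem 4 (Strong Primal–Dual Risk).** *Let $m\le n$. Use the block chain with $b=\lfloor\sqrt{n/m}\rfloor$, $K=\lfloor n/b\rfloor$ and $\tau=\lceil2m(b+\kappa)\rceil$. With a suitable constant stepsize and $T=\lceil K\tau/4\rceil=O(mn+\kappa m^{3/2}n^{1/2})$,*
$$\mathbb E\Delta(\bar x^T)\le\frac{CLD}{\sqrt{mn}}.$$

Minimization is a special case, so the lower bounds above also apply to DMc-SGDA. Our last result drops the i.i.d. dataset and lets the observations themselves be Markovian.

**Theorem 5 (Markovian Data Streams).** *Let $(Z_t^i)_{t\ge1}$, $i\in[m]$, be independent $(\ell,\delta)$-mixing Markov chains on the sample space, with stationary law $\mathcal D$. With the stepsize of Theorem 1,*
$$\mathbb E\Delta(\bar x^T)\le CLD\Big(\sqrt{\frac{1+\kappa+\ell/m}{T}}+\frac\ell T+\delta\Big).$$

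**Remark 3.** The delayed-iterate argument gives $\sqrt{\ell/T}$ here. Suppose $\kappa=O(1)$, $\ell\le\min\{m,\sqrt T\}$ and $\delta\le T^{-1/2}$. Theorem 5 then gives $O(LD/\sqrt T)$, which is the worst-case rate even with exact population subgradients.

## 5 Conclusion

For non-smooth losses, the sampling chain decides whether decentralized SGD needs linearly or quadratically many iterations to generalize optimally. Rapid mixing uses up the fresh samples too early, while the cost of slow mixing is divided among the workers.

Our results leave logarithmic gaps in Corollary 1 and the case $m>n$ in Theorem 4. They assume a common data distribution, and the overfitting instance has dimension exponential in $mn$.

# Appendix

## A Technical Tools

Put $G=\sqrt2L$ and $A=I-P$, so that $0\preceq A\preceq I$. Let $X_t$ and $g_t$ be the matrices with rows $x_t^i$ and $g(x_t^i;Z_t^i)$. We use the Frobenius inner product and write $\|U\|_M^2=\langle U,MU\rangle$. If $\Xi$ has independent centered rows $\xi^i$, then
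$$\mathbb E\|\Xi\|_M^2=\sum_iM_{ii}\,\mathbb E\|\xi^i\|^2.\tag{2}$$

For $x=(w,v)$ and $u=(w',v')$, define
$$\phi_u(x;z)=f(w,v';z)-f(w',v;z),\qquad\Phi_u(x)=\mathbb E_Z\phi_u(x;Z).$$
Then $\Delta=\max_u\Phi_u$. The function $\phi_u$ is convex in $x$, is $G$-Lipschitz in each of $x$ and $u$, and satisfies $|\phi_u|\le GD$. Convexity and concavity give
$$\langle g(x;z),x-u\rangle\ge\phi_u(x;z).\tag{3}$$
Since $\phi_u(x;z)+\phi_x(u;z)=0$, the map $g(\cdot;z)$ is monotone.

Let $\mathcal F_t$ be generated by the indices and samples used before step $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The matrix $X_t$ is $\mathcal F_t$-measurable. In all our upper bounds, the workers' sequences of indices and samples are mutually independent. For the block chain, this holds after the shared coins are fixed. Lemmas 2 and 3 assume this independence.

**Lemma 1 (One Step).** *If $Y$ has rows in $\mathcal X$ and $U=X_t-Y$, then*
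$$\|X_{t+1}-PY\|^2\le\|U\|^2-\tfrac12\|U\|_A^2-2\eta_t\langle U,g_t\rangle+3m\eta_t^2G^2.$$

*Proof.* The rows of $PY$ lie in $\mathcal X$ and projection is nonexpansive. The left side is therefore at most
$$\|U-AU-\eta_tg_t\|^2=\|U\|^2-2\|U\|_A^2-2\eta_t\langle U,g_t\rangle+\|AU+\eta_tg_t\|^2.$$
The last term is at most $\frac32\|AU\|^2+3\eta_t^2\|g_t\|^2$, and $A^2\preceq A$. ∎

The next lemma is the main tool. Fix a window of steps $[s,s+\ell)$. Call a vector-valued function $h$ of the sample *admissible* if it is determined by $\mathcal F_s$ and $\|h\|\le G$. Let $\sigma$ satisfy
$$\mathbb E_s\big\|\mathbb E_th(Z_t^i)-\mathbb E_sh(Z_t^i)\big\|^2\le\sigma^2G^2\tag{4}$$
for all admissible $h$, all $i$ and all $t$ in the window. The value $\sigma=1$ is always valid. Define
$$\Theta(\ell)=1+\sigma^2(\kappa+\ell/m).$$

**Lemma 2 (Decoupling by Conditional Means).** *Let $Y_t=\mathbb E_sX_t$, $U_t=X_t-Y_t$ and $B=mG^2\Theta(\ell)\sum_{t=s}^{s+\ell-1}\eta_t^2$.*

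*(a) For $s\le t\le s+\ell$, we have $\mathbb E_s\|U_t\|^2\le12B$.*

*(b) For any admissible functions $h_t^i$,*
$$2\sum_{t=s}^{s+\ell-1}\eta_t\Big|\sum_i\mathbb E_s\langle h_t^i(Z_t^i),U_t^i\rangle\Big|\le16B.$$

*Proof.* Let $M=A+I/\ell$, so that $\operatorname{tr}M^{-1}\le\ell+m\kappa$. Write $V_t=\mathbb E_s\|U_t\|^2$ and $e_t=\mathbb E_s\|U_t\|_M^2$.

Fix $t$, and let $\Xi$ have rows $\xi^i=\mathbb E_th_t^i(Z_t^i)-\mathbb E_sh_t^i(Z_t^i)$. Since $U_t$ is $\mathcal F_t$-measurable and $\mathbb E_sU_t=0$,
$$\sum_i\mathbb E_s\langle h_t^i(Z_t^i),U_t^i\rangle=\mathbb E_s\langle\Xi,U_t\rangle.$$
Given $\mathcal F_s$, the function $h_t^i$ is fixed and $\xi^i$ depends only on worker $i$'s indices and samples. The rows of $\Xi$ are thus conditionally independent and centered. By (2) and (4),
$$\mathbb E_s\|\Xi\|_{M^{-1}}^2\le\sigma^2G^2(\ell+m\kappa)\le mG^2\Theta(\ell).$$
The Cauchy–Schwarz and Young inequalities now give
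$$2\eta_t\Big|\sum_i\mathbb E_s\langle h_t^i(Z_t^i),U_t^i\rangle\Big|\le\tfrac14e_t+4m\eta_t^2G^2\Theta(\ell).\tag{5}$$

The conditional mean minimizes the mean squared distance, so $V_{t+1}\le\mathbb E_s\|X_{t+1}-PY_t\|^2$. Apply Lemma 1 with $Y=Y_t$, whose rows we denote by $y_t^i$. By monotonicity,
$$\langle U_t,g_t\rangle\ge\sum_i\langle g(y_t^i;Z_t^i),U_t^i\rangle.$$
The functions $g(y_t^i;\cdot)$ are admissible, so (5) applies to the right side. Using $\mathbb E_s\|U_t\|_A^2=e_t-V_t/\ell$, we obtain
$$V_{t+1}\le\Big(1+\frac1{2\ell}\Big)V_t-\tfrac14e_t+7m\eta_t^2G^2\Theta(\ell).$$
Since $V_s=0$, unrolling gives
$$V_t+\tfrac14\sum_{r=s}^{t-1}e_r\le7\exp(1/2)B\le12B\qquad(s\le t\le s+\ell).$$
This proves (a). Summing (5) over the window then proves (b). ∎

We next apply Lemma 2 to consecutive windows, with a constant stepsize $\eta$. Partition $[T]$ into intervals $I_k=[t_k,t_{k+1})$, and set $t_0=t_1=1$. Choose $s_k\in\{t_{k-1},t_k\}$ and put $\ell_k=t_{k+1}-s_k$. For $t\in I_k$, let $y_t^i=\mathbb E_{s_k}x_t^i$, and let $Q_t^i$ be the law of $Z_t^i$ given $\mathcal F_{s_k}$. Let $\bar y$ be the average of all the $y_t^i$.

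**Lemma 3 (Averaged Iterates).** *With $\Psi=\sum_k\ell_k\Theta(\ell_k)$,*
$$\mathbb E\max_{u\in\mathcal X}\frac1{mT}\sum_{t,i}\int\phi_u(y_t^i;z)\,dQ_t^i(z)+\frac1{4\eta mT}\sum_t\mathbb E\|X_t\|_A^2\le\frac{6D^2}{\eta T}+\frac{15\eta G^2\Psi}T,\tag{6}$$
$$\mathbb E\|\bar x^T-\bar y\|\le\frac{5\eta G}T\Big(\sum_k\ell_k^3\Theta(\ell_k)\Big)^{1/2}.\tag{7}$$

*Proof.* Suppose each vector $\chi_k$ is $\mathcal F_{t_{k+1}}$-measurable and $\mathbb E_{s_k}\chi_k=0$. Since $s_{k+2}\ge t_{k+1}$, the even terms and the odd terms each form a martingale difference sequence. Hence
$$\mathbb E\Big\|\sum_k\chi_k\Big\|^2\le2\sum_k\mathbb E\|\chi_k\|^2.\tag{8}$$
For $\chi_k=\frac1m\sum_{t\in I_k}\sum_i(x_t^i-y_t^i)$, Lemma 2(a) gives $\mathbb E\|\chi_k\|^2\le12\eta^2G^2\ell_k^3\Theta(\ell_k)$. This proves (7).

For (6), fix $u$ and put
$$\Gamma_k(u)=\sum_i\big(\|x_{t_k}^i-u\|^2-\|x_{t_{k+1}}^i-u\|^2\big).$$
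Sum Lemma 1 over $I_k$, with every row of $Y$ equal to $u$, and use (3). By convexity,
$$\phi_u(x_t^i;z)\ge\phi_u(y_t^i;z)+\langle h_t^i(z),x_t^i-y_t^i\rangle,$$
where $h_t^i(z)$ is a subgradient of $\phi_u(\cdot;z)$ at $y_t^i$. The function $h_t^i$ is admissible. Taking $\mathbb E_{s_k}$ and applying Lemma 2(b) yields
$$2\eta\sum_{t\in I_k}\sum_i\int\phi_u(y_t^i;z)\,dQ_t^i+\frac12\sum_{t\in I_k}\mathbb E_{s_k}\|X_t\|_A^2\le\mathbb E_{s_k}\Gamma_k(u)+19m\eta^2G^2\ell_k\Theta(\ell_k).\tag{9}$$
Both sides are continuous in $u$, so almost surely (9) holds for all $u$ at once.

Now let $\chi_k$ be $\frac1m\sum_i(x_{t_{k+1}}^i-x_{t_k}^i)$ minus its conditional mean given $\mathcal F_{s_k}$. Since $\Gamma_k$ is affine in $u$,
$$\mathbb E_{s_k}\Gamma_k(u)=\Gamma_k(u)+\big[\mathbb E_{s_k}\Gamma_k(x_1)-\Gamma_k(x_1)\big]-2m\langle\chi_k,u-x_1\rangle.$$
The first terms telescope to at most $mD^2$. The bracket has mean zero and does not depend on $u$. Lemma 2(a) gives $\mathbb E\|\chi_k\|^2\le48\eta^2G^2\ell_k\Theta(\ell_k)$, so $\mathbb E\|\sum_k\chi_k\|\le10\eta G\sqrt\Psi$ by (8).

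Sum (9) over $k$, maximize over $u$, take expectations and divide by $2\eta mT$. The left side of (6) is then at most
$$\frac{D^2}{2\eta T}+\frac{19\eta G^2\Psi}{2T}+\frac{10GD\sqrt\Psi}T.$$
Finally, $10GD\sqrt\Psi\le5D^2/\eta+5\eta G^2\Psi$. ∎

For the block chain, a *session* is a maximal interval of $[T]$ during which the block does not advance. Let $I(r)$ be the session containing step $r$. Let $\mathcal E$ be the event that fewer than $K$ advances occur.

**Lemma 4 (Block Chain).** *Suppose $T-1\le K\tau/4$.*

*(a) $\Pr(\mathcal E^c)\le(e/4)^K$.*

*(b) Fix shared coins in $\mathcal E$ and a session $[s,s+\ell)$. For $t$ in this session, $Z_t^i$ has law $\mathcal D$ given $\mathcal F_s$, and (4) holds with $\sigma^2=1/b$.*

*(c) For $k\le3$, $\mathbb E|I(r)|^k=O(\tau^k)$. Also, $\Pr(r'\in I(r))\le e^{-|r-r'|/\tau}$.*

*Proof.* (a) The probability is at most $\binom{T-1}K\tau^{-K}\le(e/4)^K$.

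(b) The current block has not been used before step $s$, so its $b$ samples are i.i.d. with law $\mathcal D$ given $\mathcal F_s$. If $\bar h$ is the average of $h$ over these samples, then $\mathbb E_th(Z_t^i)=\mathbb E_t\bar h$. By Jensen's inequality, the left side of (4) is at most the conditional variance of $\bar h$. This is at most $G^2/b$.

(c) The length $|I(r)|$ is stochastically dominated by a sum of two geometric variables of mean $\tau$. The event $r'\in I(r)$ requires $|r-r'|$ consecutive transitions without an advance. ∎

When $\tau=\lceil2m(b+\kappa)\rceil$ and $\sigma^2=1/b$, we also have
$$\Theta(\tau)\le\frac{2\tau}{mb},\qquad\Theta(\ell)\le\Theta(\tau)\Big(1+\frac\ell\tau\Big).\tag{10}$$

## B Excess Risk of DMc-SGD

### B.1 Proof of Theorem 1

Apply Lemma 3 with intervals of length $\ell$, the last possibly shorter, and with $s_k=t_{k-1}$ and $\sigma=1$. Then $\ell_k\le2\ell$ and $\sum_k\ell_k\le2T$. With the stated stepsize, the right sides of (6) and (7) are respectively
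$$O\big(LD\sqrt{\Theta/T}\big)\qquad\text{and}\qquad O(D\ell/T).\tag{11}$$

Every subgradient of $R$ at $w^*$ is the expectation of a measurable selection from $\partial f(w^*;Z)$ [Rockafellar and Wets, 1982]. By optimality of $w^*$, there is therefore a selection $g^*$ with $\langle\mathbb Eg^*(Z),w-w^*\rangle\ge0$ on $\mathcal W$. With $\xi^*=g^*-\mathbb Eg^*(Z)$, this gives
$$f(w;z)-f(w^*;z)\ge\langle\xi^*(z),w-w^*\rangle\qquad(w\in\mathcal W).$$

Fix $t\in I_k$, and let $S_i$ be the set of indices that worker $i$ used before step $s_k$. Given $\mathcal F_{s_k}$, its other samples still have law $\mathcal D$. If $k\ge2$, then $t-s_k\ge\ell$, so $Q_t^i$ is within $\delta$ in total variation of
$$\Big(1-\frac{|S_i|}n\Big)\mathcal D+\frac1n\sum_{j\in S_i}\operatorname{Dirac}(Z_{j(i)}).$$
If $k=1$, the two laws are both equal to $\mathcal D$. Put $\zeta^i=\frac1n\sum_{j\in S_i}\xi^*(Z_{j(i)})$. Since $0\le\Delta\le LD$,
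$$\int\phi_{w^*}(y_t^i;z)\,dQ_t^i\ge\tfrac12\Delta(y_t^i)-LD\,\mathbb I_{\{|S_i|>n/2\}}+\langle\zeta^i,y_t^i-w^*\rangle-2GD\delta.\tag{12}$$

The indices are independent of the data. The vectors $\zeta^i$ are therefore independent and centered, with $\mathbb E\|\zeta^i\|^2\le L^2/n$. They are also $\mathcal F_{s_k}$-measurable, so we may replace $y_t^i$ by $w_t^i$ in the expectation of the inner product.

Let $\zeta$ have rows $\zeta^i$, with mean row $\bar\zeta$, and let $A^+$ be the pseudoinverse of $A$. Splitting $X_t$ into its network average and the remainder gives
$$\sum_i\langle\zeta^i,w_t^i-w^*\rangle\ge-mD\|\bar\zeta\|-\eta\|\zeta\|_{A^+}^2-\frac1{4\eta}\|X_t\|_A^2.$$
By (2) and $\operatorname{tr}A^+=m\kappa$,
$$\frac1m\sum_i\mathbb E\langle\zeta^i,y_t^i-w^*\rangle\ge-\frac{LD}{\sqrt{mn}}-\frac{\eta\kappa L^2}n-\frac{\mathbb E\|X_t\|_A^2}{4\eta m}.$$

Average (12) over $t$ and $i$, and apply (6). The terms in $\|X_t\|_A^2$ cancel, and $\eta\kappa L^2/n\le LD\sqrt{\Theta/T}$. By convexity of $\Delta$,
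$$\mathbb E\Delta(\bar y)\le CLD\big(\sqrt{\Theta/T}+(mn)^{-1/2}+\delta+\rho\big).$$
Since $\Delta$ is $L$-Lipschitz, (7) and (11) complete the proof. ∎

### B.2 Proof of Theorem 3

We use the halving schedule and the comparison of consecutive stages from Jain et al. [2019], applied to conditional means.

Write $\Theta=\Theta(\tau)$, with $\sigma^2=1/b$. Stage $j\in\{0,\dots,J\}$ has $T_j$ steps of size $2^{-j}\eta$, where
$$T_j=\tau\big(4+\lfloor2^{-j}K/16\rfloor\big),\qquad\eta=\frac D{L\sqrt{T_0\Theta}}.$$
Then $4\tau\le T_{j+1}\le T_j\le2T_{j+1}$, and
$$T=\sum_jT_j\le K\tau/4=O\big(mn+\kappa m\log(mn)\big).$$
Since $T_0\ge K\tau/16$ and $Kb\ge n/2$, (10) gives $\Theta/T_0\le64/(mn)$.

By Lemma 4(a), the event $\mathcal E^c$ contributes at most $LD2^{-J}\le LD/\sqrt{mn}$ to the risk, and $\Pr(\mathcal E)\ge1/2$. All expectations below are conditional on $\mathcal E$. Let $Y_t$ be the conditional mean of $X_t$ given the shared coins and $\mathcal F_{\min I(t)}$. Define the deterministic numbers $a_t=\frac1m\sum_i\mathbb E\Delta(y_t^i)$.

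**Step 1: comparison with an earlier point.** Fix $t\le t'\le T$. Let $N_t$ be either $Y_t$ or the matrix with all rows equal to $w^*$. Put $a=a_t$ in the first case and $a=0$ in the second. Set $N_r=P^{r-t}N_t$.

By convexity and double stochasticity, $\sum_iR(N_r^i)\le\sum_iR(N_t^i)$. The matrix $N_r$ is determined at the start of the session $I(r)$, so Lemma 4(b) gives $\mathbb Ef(N_r^i;Z_r^i)=\mathbb ER(N_r^i)$. Likewise,
$$\mathbb Ef(w_r^i;Z_r^i)\ge\mathbb ER(y_r^i)+\mathbb E\langle g(y_r^i;Z_r^i),w_r^i-y_r^i\rangle.$$
Sum Lemma 1 with $Y=N_r$ over $r\in[t,t']$, use (3), and apply Lemma 2(b) on each session. This gives
$$\frac1m\mathbb E\|X_{t'+1}-N_{t'+1}\|^2+2\sum_{r=t}^{t'}\eta_r(a_r-a)\le\frac1m\mathbb E\|X_t-N_t\|^2+19F(t,t'),\tag{13}$$
where
$$F(t,t')=G^2\sum_{r=1}^T\eta_r^2\,\mathbb E\big[\Theta(|I(r)|)\,\mathbb I_{\{I(r)\cap[t,t']\ne\emptyset\}}\big].$$
When $N_t=Y_t$, Lemma 2(a) bounds the right side of (13) by $31F(t,t')$.

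**Step 2: bounding $F$.** By (10), Lemma 4(c), the Cauchy–Schwarz inequality and $\Pr(\mathcal E)\ge1/2$,
$$F(t,t')\le CG^2\Theta\sum_r\eta_r^2\exp\Big(-\frac{\operatorname{dist}(r,[t,t'])}{2\tau}\Big).$$
Suppose $[t,t']$ lies within stages $j$ and $j+1$. Stage $j$ and the later stages contribute at most $4^{-j}\eta^2(2T_j+2\tau)$ to the sum. For $k\ge1$, stage $j-k$ contributes at most $4^{k-j}\eta^2\cdot2\tau e^{-2(k-1)}$. Since $4e^{-2}<1$,
$$F(t,t')=O\big(4^{-j}\eta^2G^2\Theta T_j\big).$$

**Step 3: passing through the stages.** Let $\alpha_j$ be the minimum of $a_t$ over stage $j$. Applying (13) to stage $0$ with comparator $w^*$ gives
$$\alpha_0\le\frac{D^2}{2\eta T_0}+O(\eta G^2\Theta).$$

For $j<J$, let $t$ attain $\alpha_j$, let $t'$ be the last step of stage $j+1$, and take $N_t=Y_t$. The terms of (13) from stage $j$ are nonnegative. Hence $2^{-j}\eta T_{j+1}(\alpha_{j+1}-\alpha_j)\le31F(t,t')$, which gives
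$$\alpha_{j+1}-\alpha_j\le C2^{-j}\eta G^2\Theta.$$
Summing over $j$ yields $\alpha_J=O(LD\sqrt{\Theta/T_0})=O(LD/\sqrt{mn})$.

Finally, let $t$ attain $\alpha_J$, and take $t'=T$ and $N_t=Y_t$. The sum in (13) is nonnegative, so $\frac1m\mathbb E\|X_{T+1}-N_{T+1}\|^2=O(4^{-J}D^2)$. By Lipschitz continuity,
$$\frac1m\sum_i\mathbb E\Delta(w_{T+1}^i)\le\alpha_J+O(LD2^{-J})=O\big(LD/\sqrt{mn}\big).\qquad∎$$

## C Lower Bounds

### C.1 Proof of Theorem 2

We construct $3$-Lipschitz losses on the unit ball, with $w_1=0$. General $L$ and $D$ follow by rescaling, which only multiplies the stepsizes by a constant.

Let $\omega_t$ be the total weight that $\hat w$ puts on time $t$. Put $t_0=T_{\rm cov}+m$, and let $t_1$ be the largest $j\in\{0,\dots,T\}$ with $\sum_{t>j}\omega_t\ge1/2$. Define
$$\mathcal J=\{j:t_0\le j\le t_1\},\qquad\Lambda=\sum_{j\in\mathcal J}\eta_j.$$
We show that the algorithm underfits when $\Lambda$ is small and overfits when $\Lambda$ is large.

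**Case 1: $\Lambda\le T^{1/4}$.** Let $d=\lceil\max\{4t_0,64\Lambda^2\}\rceil$. We use the classical function $f(w)=\max_{a\le d}w_a$ of Nemirovski and Yudin [1983]. Its minimum on the ball is $-d^{-1/2}$. As subgradient, choose the basis vector of the least maximizing index.

All workers have the same iterates, and all coordinates are nonpositive. Each step lowers one coordinate by $\eta_t$ and then multiplies the vector by a factor in $(0,1]$.

Let $\mathcal U$ be the set of coordinates not selected at any step $t<t_0$, so that $|\mathcal U|\ge3d/4$. The quantity $-\sum_{a\in\mathcal U}w_{t,a}$ is at most $\Lambda$ for $t\le t_1+1$, and is always at most $\sqrt d$. The times $t>t_1+1$ carry weight less than $1/2$. Therefore
$$f(\hat w)\ge-\frac{\Lambda+\sqrt d/2}{|\mathcal U|}\ge-\frac5{6\sqrt d},\qquad\Delta(\hat w)\ge\frac1{6\sqrt d}.$$
This proves (b) in Case 1.

This argument does not use the sampling scheme. Repeating it with $t_0=T+1$ and $\Lambda=0$ gives the term $T^{-1/2}$ in (a). The other term is the classical minimax bound: every learner using $N$ i.i.d. samples has expected excess risk at least $cLD/\sqrt N$ on some linear instance [Nemirovski and Yudin, 1983].

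**Case 2: $\Lambda>T^{1/4}$.** Here $t_0\le t_1\le T$. Let $d=2^{mn}$, and let a sample $Z$ be a uniformly random subset of $[d]$. With probability $(1-1/d)^{d-1}\ge1/e$, exactly one index $a^*\in[d]$ belongs to no training sample. With probability at least $1/(2e)$, this holds and all samples are used by step $T_{\rm cov}$. We analyze the algorithm on this event. On its complement we use $\Delta\ge0$.

*The loss.* Put $\Lambda_t=\sum_{s<t}\eta_s$, $\eta_{\min}=\min_t\eta_t$ and $\varsigma=(\sum_{j\in\mathcal J}\eta_j^2)^{1/2}$. The network is connected, and $P$ has a positive diagonal because it is stochastic and positive semidefinite. Hence
$$\pi=\min\{(P^k)_{il}:i,l\in[m],\ m-1\le k\le T\}>0.$$
Define the positive constants
$$\alpha=\min\Big\{1,\frac1{2\varsigma}\Big\},\qquad\mu=\frac{\pi\eta_{\min}}{\Lambda_{T+1}}\le1,\qquad\epsilon=\frac1{\sqrt d}\min\Big\{\frac{T^{-1/4}}{16},\frac1{2\Lambda_{T+1}}\Big\},$$
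$$\nu=\min\{\epsilon\mu,\alpha^2\eta_{\min}\},\qquad\theta=\frac{\epsilon\mu}2(\Lambda_{t_0-1}+\Lambda_{t_0}).$$
Write $w=(p,q)$, with $p\in\mathbb R^{\mathcal J\times[d]}$ and $q\in\mathbb R^d$. Let $p_Z$ be the restriction of $p$ to the columns in $Z$. The loss is
$$f(w;Z)=\|p_Z\|+\epsilon\sum_{a=1}^d\big(\mathbb I_{\{a\in Z\}}-\mu\big)q_a+\max\Big\{0,\max_{j\in\mathcal J,\,a\in[d]}\big[\alpha p_{j,a}+\nu(q_a-\theta)\big]\Big\}.$$
It is convex and $3$-Lipschitz. For the first term, choose the subgradient $0$ when $p_Z=0$. For the last term, choose $0$ when the inner maximum is nonpositive. Otherwise use the lexicographically first maximizing pair $(j,a)$.

*The trajectory.* We claim that no projection occurs and that the first term always has subgradient $0$. We also claim that, at every worker, the last term selects $(t,a^*)$ at steps $t\in\mathcal J$ and is inactive at all other steps. Assume these claims for the steps before $t$.

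For $a\ne a^*$, column $a$ of $p$ is zero, and
$$q_{t,a}^i=\epsilon\mu\Lambda_t-\epsilon\sum_{s<t}\eta_s\sum_l(P^{t-1-s})_{il}\,\mathbb I_{\{a\in Z_s^l\}}.$$
If $t<t_0$, this is less than $\theta$. If $t\ge t_0$, some worker used a sample containing $a$ at a step $s\le T_{\rm cov}$, and $t-1-s\ge m-1$. Then $q_{t,a}^i\le\epsilon(\mu\Lambda_{T+1}-\pi\eta_{\min})=0$. In both cases, every affine piece with $a\ne a^*$ is negative.

The coordinates belonging to $a^*$ agree across workers. Since $a^*$ lies in no training sample, $p_{Z_t^i}=0$. For $t\le t_0$ we have $q_{t,a^*}=\epsilon\mu\Lambda_t$. Afterwards this coordinate does not decrease, because $\nu\le\epsilon\mu$. It therefore exceeds $\theta$ exactly when $t\ge t_0$.

All coordinates satisfy $|q_{t,a}^i|\le\epsilon\Lambda_t$, so $\|q_t^i\|\le1/2$. For $j\in\mathcal J$ with $j<t$, we have $p_{j,a^*}=-\alpha\eta_j$. The corresponding piece is at most $-\alpha^2\eta_j+\nu/2<0$. The pieces with $j\ge t$ all equal $\nu(q_{t,a^*}-\theta)$. This proves the claim about the selection at step $t$.

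After this step, the unprojected point still satisfies $\|q\|\le\epsilon\sqrt d\,\Lambda_{T+1}\le1/2$ and $\|p\|\le\alpha\varsigma\le1/2$. No projection occurs, which completes the induction.

*The risk.* The output $\hat p$ is supported on column $a^*$, and $|\hat p_{j,a^*}|=\alpha\eta_j\sum_{t>j}\omega_t\ge\alpha\eta_j/2$ for $j\in\mathcal J$. Since $\varsigma\ge\Lambda/\sqrt T>T^{-1/4}$,
$$\|\hat p\|\ge\tfrac12\min\{\varsigma,\tfrac12\}\ge\tfrac14T^{-1/4}.$$
A fresh sample contains $a^*$ with probability $1/2$, and $R(0)=0$. Therefore
$$\Delta(\hat w)\ge R(\hat w)\ge\tfrac12\|\hat p\|-\epsilon\sqrt d\ge\tfrac1{16}T^{-1/4}.$$
Multiplying by $1/(2e)$ proves (b). ∎

### C.2 Proof of Corollary 1

(a) The chain $H_\tau$ is $(\ell,1/n)$-mixing for $\ell=\lceil\tau\log n\rceil$. The number of distinct indices a worker uses is at most $1$ plus a binomial variable of mean at most $n/8$. Chebyshev's inequality gives $\rho\le2/n$. Substitute these values into Theorem 1.

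(b) Fix an index $k$, and let $\Pi$ be the diagonal projection that sets coordinate $k$ to zero. For a unit vector $v$ with $v_k=0$, the component orthogonal to $\mathbf 1$ has squared norm at least $1/n$. The matrix $H$ fixes $\mathbf 1$ and maps $\mathbf 1^\perp$ into itself with norm at most $1-1/\tau$. Hence $\|H\Pi\|_2^2\le1-1/(n\tau)$.

From any initial law $\pi_0$, the probability of missing $k$ for $t$ steps is
$$\pi_0^\top\Pi(H\Pi)^{t-1}\mathbf 1\le\sqrt n\,e^{-(t-1)/(2n\tau)}.$$
By a union bound over the $mn$ samples, we may take $T_{\rm cov}=1+\lceil2n\tau\log(2mn^{3/2})\rceil$. Now apply Theorem 2(b).

(c) With $\tau=t_{\rm rel}(H)$, the hypotheses give $n\tau\log(2mn)+m\le2c_0mn$. For small $c_0$, the first alternative in (b) then exceeds $C_0LD/\sqrt{mn}$. It follows that $cT^{-1/4}\le C_0/\sqrt{mn}$. ∎

## D Decentralized Markov Chain SGDA

### D.1 Proof of Theorem 4

Take $\sigma^2=1/b$, $\Theta=\Theta(\tau)$ and $\eta=D/(L\sqrt{T\Theta})$. Fix shared coins in $\mathcal E$, and apply Lemma 3 with the sessions as intervals and $s_k=t_k$. By Lemma 4(b), $Q_t^i=\mathcal D$. By convexity of $\Phi_u$, the first term of (6) is then at least $\mathbb E\Delta(\bar y)$.

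Averaging over the coins, Lemma 4(c) and (10) give
$$\mathbb E\Psi=\sum_r\mathbb E\,\Theta(|I(r)|)=O(T\Theta),$$
$$\mathbb E\sum_k\ell_k^3\Theta(\ell_k)=\sum_r\mathbb E\big[|I(r)|^2\Theta(|I(r)|)\big]=O(T\tau^2\Theta).$$
The function $\Delta$ is $G$-Lipschitz and at most $GD$. Combining (6), (7), Jensen's inequality and Lemma 4(a) yields
$$\mathbb E\Delta(\bar x^T)\le CLD\big(\sqrt{\Theta/T}+\tau/T+(e/4)^K\big).$$
Here $\Theta/T\le8/(mbK)\le16/(mn)$, $\tau/T\le4/K$, and $\frac12\sqrt{mn}\le K\le2\sqrt{mn}$. These estimates give the stated risk and iteration count. ∎

### D.2 Proof of Theorem 5

Use the intervals of Section B.1, so that (11) holds. For $t>\ell$, the law $Q_t^i$ is within $\delta$ of $\mathcal D$ in total variation. Since $|\phi_u|\le GD$, every $u$ satisfies
$$\Phi_u(\bar y)\le\frac1{mT}\sum_{t,i}\int\phi_u(y_t^i;z)\,dQ_t^i(z)+2GD\Big(\delta+\frac\ell T\Big).$$
Maximize over $u$ and apply (6). Then pass from $\bar y$ to $\bar x^T$ using (7) and the Lipschitz continuity of $\Delta$. ∎

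## E Additional Discussions

**The non-smooth rate in [Wang et al., 2026].** Theorem 4 of that paper states an excess risk of order $\log(mn)/(mn)^{3/2}$ for fixed network and mixing parameters. This rate lies below the minimax bound $\Omega(1/\sqrt{mn})$, so it cannot hold as stated. With their choices of $\eta$ and $T$, the term $\eta T/(mn)$ in their generalization bound is already of order $(mn)^{-1/2}$ for fixed $\gamma$. Table 1 therefore lists their iteration count against the target $1/\sqrt{mn}$. None of our proofs relies on their results.
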